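# Optimal hypersurface decision trees below the square root of exhaustive search

Claude

*Autonomous unpublished manuscript*

## Abstract

He (2025a) computes a decision tree of minimum 0-1 loss with $K$ splitting rules of degree $M$, on $N$ points of $\mathbb R^D$, in time $O(K!\,N^{GK+1})$, where $G=\binom{D+M}{D}-1$. We lower the exponent in two ways.

First, there are absolute constants $\delta>0$ and $K_0$ such that, for all fixed $D$, $M$ and $K\ge K_0$, the problem can be solved in time $O(N^{(1/2-\delta)GK})$. This is polynomially below the square root of exhaustive search. Second, for lines in the plane the exponent is sublinear: the problem can be solved in time $N^{O(\sqrt K)}$, with $K$ part of the input and with leaf-size constraints.

Both algorithms are exact and deterministic, and neither assumes general position.

## 1 Introduction

Hyperplane and hypersurface splits let a small decision tree describe a complicated boundary, but they make exact optimization expensive. One polynomial rule can divide $N$ points in about $N^G$ ways. He (2025a) solves the size-constrained optimal decision tree (ODT) problem by running a dynamic program on every $K$-combination of rules. The exponent $GK$ counts these combinations.

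Most combinations need not be inspected. Once every rule is known approximately, few data points remain undecided for two rules at once. Removing all such points by a classical space partition costs about $N^{GK/2}$, and our aim is to go below this. The contributions are as follows.

- **An exponent below $GK/2$.** Theorem 7 gives time $O(N^{(1/2-\delta)GK})$ for $K\ge K_0$, in every dimension and for every degree. The constants $\delta$ and $K_0$ do not depend on $D$ or $M$.
- **Batch evaluation of subproblems.** The algorithm stops the space partition early and solves the remaining subproblems together. Theorem 3 shows that this is polynomially cheaper than finishing the partition. It splits their common cost tensor into a low-rank part and a sparse part.
- **A sublinear exponent in the plane.** For $D=2$ and $M=1$, Theorem 10 replaces $O(K!\,N^{2K+1})$ by $N^{O(\sqrt K)}$. It rests on a linear equation that recognizes the leaf regions of a tree.

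Section 2 defines the problem and discusses earlier work. Section 3 lists the results we cite. Sections 4 and 5 give the algorithmic and geometric parts of the general algorithm. Section 6 treats the plane, and Section 7 concludes.

## 2 What is optimized and what was known

### 2.1 Problem definition

The input is a list $\mathit{xs}$ of $N$ labelled points in $\mathbb R^D$. A *rule* is a real polynomial $P$ of degree at most $M$. It divides a list into the part $\mathit{xs}^+$ where $P\ge0$ and the remaining part $\mathit{xs}^-$. Let $\mathit{rules}$ contain one polynomial for each possible division of the input. Write $DL$ for a leaf and $DN$ for a branch node. The search space is

$$
\begin{aligned}
\mathit{gen}(0,\mathit{xs})&=[DL(\mathit{xs})],\\
\mathit{gen}(K,\mathit{xs})&=[DL(\mathit{xs})]\mathbin{+\!\!+}\big[DN(u,P,v)\mid P\leftarrow\mathit{rules},\ j\leftarrow[0,\dots,K-1],\\
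&\qquad\qquad u\leftarrow\mathit{gen}(j,\mathit{xs}^+),\ v\leftarrow\mathit{gen}(K-1-j,\mathit{xs}^-)\big].
\end{aligned}
$$

Each leaf predicts one label, and $E$ counts misclassified points. The ODT problem is to minimize $E$ over these trees and their leaf labels. Thus we optimize over all hypersurfaces of degree at most $M$, whether or not they pass through data points.

### 2.2 Earlier algorithms and borrowed ideas

The closest work is He (2025a), which builds on He and Little (2025). Its sequel (He, 2025b) has the same exponent $GK+1$.

For a single hyperplane, the exponent $D$ is optimal under the affine degeneracy conjecture (Munteanu et al., 2026). Smallest consistent axis-parallel trees can be found in time $O(DN^{2D+1})$ (Kobourov et al., 2023), whereas the hyperplane version is NP-hard for $D=3$ (Goodrich et al., 1995). In the plane, Arkin et al. (2012) find a consistent tree of minimum depth in time $N^{O(\log N)}$. That result does not cover trees of bounded size, which can be very deep.

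Several ideas below come from elsewhere.

- Lemma 4 adapts the partition of Overmars and Yap (1991) for Klee's measure problem, which is the origin of the factor $1/2$. Chan (2010) relates improving that factor to fast clique detection.
- Encoding costs as exponents goes back to Yuval (1976). Nüsken and Ziegler (2004) batch polynomial evaluations by rectangular matrix multiplication.
- Lemma 1 takes a tensor power of the binor identity (Penrose, 1971). Splitting such powers into low-rank and sparse parts is familiar from matrix rigidity (Alman and Williams, 2017; Alman, 2021). Related recent advances are the thin matrix products of Alman and Vassilevska Williams (2026) and the refutation of the hyperclique hypothesis by Fischer (2026). Our proofs use neither, and we claim no priority for Lemma 1 itself.
- Section 6 applies planar separators to an unknown optimal solution, as Marx and Pilipczuk (2015) do for facility location.

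## 3 Notations and auxiliary results

Exact arithmetic on coordinates has unit cost. In Sections 4 and 5, $D$, $M$, $K$ and the number of classes are fixed, and $N$ is large. Hidden factors may depend on the fixed parameters. A constant called *absolute* does not.

**Fact 1 (Cuttings).** Given a multiset of $n$ hyperplanes in $\mathbb R^G$ and $1\le r\le n$, one can compute $O(r^G)$ disjoint open simplices, possibly unbounded, whose closures cover $\mathbb R^G$ and each of which meets at most $n/r$ of the hyperplanes. This takes time $O(nr^{G-1})$ (Chazelle, 1993; see Matoušek, 1991, for weights).

**Fact 2 (Arrangements).** An arrangement of at most $n$ hyperplanes in $\mathbb R^G$ has $O(n^G)$ open cells. They can be listed, with an interior point of each, in time $O(n^G\log n)$ (Edelsbrunner et al., 1986). For $1\le\kappa\le n$, the number of cells separated from a given cell by at most $\kappa$ hyperplanes is $O(n^{\lfloor G/2\rfloor}\kappa^{\lceil G/2\rceil})$, and hence $O((n\kappa)^{G/2})$ (Clarkson and Shor, 1989).

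**Fact 3 (Rectangular products).** For every $\varepsilon>0$ there is an integer $\gamma$ such that an $s\times s$ matrix can be multiplied by an $s\times s^\gamma$ matrix with $O(s^{\gamma+1+\varepsilon})$ operations (Lotti and Romani, 1983). The algorithm recursively applies a fixed bilinear identity with rational coefficients.

**Fact 4 (Separators).** The vertices of an $n$-vertex planar graph can be partitioned into $A,B,S$ with $|A|,|B|\le2n/3$, $|S|\le2\sqrt{2n}$, and no edge between $A$ and $B$ (Lipton and Tarjan, 1979).

## 4 Algorithmic foundation

### 4.1 Low-rank and sparse parts of a block matrix

Let $n=2^\lambda$, and identify $[n]$ with $\{0,1\}^\lambda$.

**Lemma 1 (Splitting the identity).** *Let $I$ be the identity matrix indexed by $[n]^2$. There are a set $\mathcal N\subseteq[n]^2$ of size at most $n^{2-1/40}$ and integer matrices with $I=H_1H_2+J$ such that*

1. *$H_1$ has at most $n^{2-1/20}$ columns;*
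2. *$J[(\alpha,\beta),(\alpha',\beta')]=0$ unless $(\alpha,\beta')\in\mathcal N$.*

*The entries and the construction time are bounded by a polynomial in $n$.*

*Proof.* Let $X$ be the $4\times4$ matrix sending $e_{ij}$ to $e_{ji}$ for $i,j\in\{0,1\}$, and put $v=e_{01}-e_{10}$. The $4\times4$ identity equals $X+vv^{\mathsf T}$. Taking the $\lambda$-th tensor power gives

$$I=\sum_{Y\subseteq\{1,\dots,\lambda\}}I_Y,$$

where $I_Y$ has the factor $vv^{\mathsf T}$ at positions in $Y$ and the factor $X$ elsewhere. Let $J$ be the sum of the terms with $|Y|\le0.4\lambda$, and let $H$ be the sum of the others.

A nonzero entry of $I_Y$ has $\alpha_i=\beta'_i$ for every $i\notin Y$. So let $\mathcal N$ consist of the pairs at Hamming distance at most $0.4\lambda$. By Hoeffding's inequality,

$$|\mathcal N|=n^2\Pr[\mathrm{Bin}(\lambda,\tfrac12)\le0.4\lambda]\le n^2e^{-0.02\lambda}\le n^{2-1/40}.$$

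The vectors $e_{00},e_{11},e_{10},v$ form a basis of $\mathbb Z^4$. Consider its $\lambda$-th tensor power. Every column of $H$ is an integer combination of those basis vectors that have more than $0.4\lambda$ factors $v$. Their number is

$$n^2\Pr[\mathrm{Bin}(\lambda,\tfrac14)>0.4\lambda]\le n^2e^{-0.045\lambda}\le n^{2-1/20}.$$

Take these vectors as the columns of $H_1$, and the coefficients as $H_2$. All these objects are explicit and have polynomial size. ∎

Partition the rows and the columns of a matrix into $n$ groups each, allowing empty groups. A *block* is a row group times a column group.

**Lemma 2 (Splitting a block matrix).** *Let a matrix $\Phi$ over a commutative ring be given as a sum of $\rho$ outer products, each supported in one block. With polynomially many operations we can write*

$$\Phi=LR^{\mathsf T}+\Phi',$$

*where $L$ and $R$ have at most $\rho n^{-1/40}$ columns, and $\Phi'$ vanishes outside a known set of at most $2n^{2-1/40}$ blocks.*

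*Proof.* Put $w=\lfloor\rho n^{1/40-2}\rfloor$. At most $n^{2-1/40}$ blocks contain more than $w$ terms. Move the terms of those blocks to $\Phi'$.

Pad with zero terms until every block has exactly $w$ terms. The remaining matrix is then a sum of $w$ layers of the form

$$\sum_{\alpha,\beta}l_{\alpha\beta}\,r_{\alpha\beta}^{\mathsf T}=L_0\,I\,R_0^{\mathsf T}.$$

Here $l_{\alpha\beta}$ is supported in row group $\alpha$, and $r_{\alpha\beta}$ in column group $\beta$. By Lemma 1, a layer equals

$$(L_0H_1)(R_0H_2^{\mathsf T})^{\mathsf T}+\sum J[(\alpha,\beta),(\alpha',\beta')]\;l_{\alpha\beta}\,r_{\alpha'\beta'}^{\mathsf T}.$$

Each nonzero term of the last sum lies in a block $(\alpha,\beta')\in\mathcal N$. The set $\mathcal N$ is the same for all layers, so we add all these sums to $\Phi'$. Concatenating the low-rank factors of the layers gives at most $w\,n^{2-1/20}\le\rho n^{-1/40}$ columns. ∎

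### 4.2 Evaluating one tensor on many queries

Fix a positive integer $h$, and put $t=1600h$.

**Definition (Local tensor).** Let $\Sigma_1,\dots,\Sigma_t$ be sets of size at most $m$, each partitioned into *classes* of size at most $m^{4/5}$. Consider a function $\Phi$ on $\Sigma_1\times\dots\times\Sigma_t$ with values in a commutative $\mathbb Q$-algebra. It is *local* if it is given as a sum of $O(m^{t/2})$ products $g_1(\sigma_1)\cdots g_t(\sigma_t)$, where each $g_i$ vanishes outside one class.

A *query* is a tuple of vectors $U=(U_1,\dots,U_t)$, with $U_i$ indexed by $\Sigma_i$. Its value is

$$\Phi[U]=\sum_\sigma\Phi(\sigma)\prod_iU_i(\sigma_i).$$

Evaluating the given products one by one costs about $m^{t/2}$ per query. The next theorem does better.

**Theorem 3 (Batch evaluation).** *There is an absolute constant $c$ such that $q$ queries to a local tensor can be evaluated with*

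$$O\big(m^{ct}+q\,m^{(t-h)/2}\big)$$

*ring operations.*

*Proof.* In each $\Sigma_i$, greedily merge the classes into at most $m^{1/5}+1$ groups of size at most $2m^{4/5}$. Add empty groups so that every coordinate has the same number $\nu=\Theta(m^{1/5})$ of groups, with $\nu$ a power of two.

Divide the coordinates into four sets $A_1,A_2,B_1,B_2$ of size $400h$. Regard $\Phi$ as a matrix with row coordinates $A_1\cup A_2$ and column coordinates $B_1\cup B_2$. Group the rows by the groups of their $A_1$-coordinates, and the columns by the groups of their $B_1$-coordinates. Each side has

$$n=\nu^{400h}=\Theta(m^{80h})$$

groups, and each of the $O(m^{800h})$ given products lies in one block.

Lemma 2 gives $\Phi=LR^{\mathsf T}+\Phi'$, where $L$ and $R$ have $O(m^{798h})$ columns. Moreover, $\Phi'(\sigma)=0$ unless $(\sigma_{A_1},\sigma_{B_1})$ belongs to a set $\mathcal S$ with

$$|\mathcal S|\le2n^{2-1/40}(2m^{4/5})^{800h}=O(m^{158h+640h})=O(m^{798h}).$$

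Rearrange $\Phi'$ as a matrix $\Psi$ with rows $\mathcal S$ and column coordinates $A_2\cup B_2$. Write $U_C=\bigotimes_{i\in C}U_i$. Then

$$\Phi[U]=\big\langle L^{\mathsf T}U_{A_1\cup A_2},\,R^{\mathsf T}U_{B_1\cup B_2}\big\rangle+\big\langle U_{A_1\cup B_1}|_{\mathcal S},\,\Psi\,U_{A_2\cup B_2}\big\rangle .$$

The restricted vector and the two inner products cost $O(m^{798h})$. What remains are three products of a fixed matrix having $O(m^{798h})$ rows with a vector $U_C$, where $|C|=800h$.

For each of them, split $C=C'\cup C''$ with $|C'|=h$, and move the coordinates $C'$ into the row index. After padding, this gives a fixed $s\times s$ matrix with $s=O(m^{799h})$. Multiply it by $U_{C''}$, and then sum the result against $U_{C'}$. Forming $U_{C''}$ and taking this last sum cost $O(s)$.

Perform the matrix products for $s^\gamma$ queries at a time, using Fact 3 with $\varepsilon=1/1600$. They cost $O((q+s^\gamma)s^{1+\varepsilon})$, and

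$$s^{1+\varepsilon}=O(m^{799.5h})=O(m^{(t-h)/2}).$$

Since $\gamma$ is absolute, the term $s^{\gamma+1+\varepsilon}$ and all preprocessing are $O(m^{ct})$ for an absolute $c$. ∎

## 5 Geometric foundation

### 5.1 Boxes of splitting rules

Splitting leaves without changing their labels shows that it suffices to consider trees with exactly $K$ branch nodes. There are constantly many shapes and leaf labellings. We try them all, so fix one.

Translate the data so that no point is the origin. Adding a small positive constant to a rule $P$ makes it nonzero at the origin and at all data points, without changing its division of the data. Now divide by $P(0)$, exchanging the subtrees if $P(0)<0$.

A rule is thus described by its vector $a\in\mathbb R^G$ of nonconstant coefficients. Each data point $x$ defines the hyperplane $\{a:P_a(x)=0\}$. From now on, a rule is a point of $\mathbb R^G$ lying on none of these hyperplanes. The loss of a data point depends only on the signs of the $K$ rules at that point.

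A *box* is a product $\Delta_1\times\dots\times\Delta_k$ of open simplices in $\mathbb R^G$. A data point is *undecided for $i$* if its hyperplane meets $\Delta_i$. Let $V_i$ be the set of these points. At every other point, the sign of rule $i$ is constant on the box.

**Lemma 4 (Box generator).** *Let $k\le K$ and $1\le r\le N^{3/4}$. Let $F$ and $S$ be sets of data points with $|S|=O(r)$. In time $O(Nr^{Gk})$ one can compute $O(r^{Gk})$ boxes whose union is dense in $(\mathbb R^G)^k$, each satisfying*

$$V_i\cap S=\emptyset,\qquad|V_i\cap F|\le|F|/r,\qquad|V_i\cap V_j\cap F|\le|F|/r^2\quad(i\ne j).$$

*Proof.* Put $r'=r+|S|$. We first cut for up to $K+1$ nonempty sets $S_j$ at once. Repeat the hyperplane of each member of $S_j$ exactly $\lceil N/|S_j|\rceil$ times, which gives at most $2(K+1)N$ hyperplanes in total. Fact 1 with parameter $2(K+1)r'$ yields $O(r^G)$ simplices. Each meets at most $N/r'$ of the copies, and hence the hyperplanes of at most $|S_j|/r'$ members of every $S_j$.

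Now choose the simplices in order. For each choice of $\Delta_1,\dots,\Delta_{j-1}$, let $\Delta_j$ range over such a cutting for the nonempty sets among

$$S,\quad F,\quad V_1\cap F,\ \dots,\ V_{j-1}\cap F.$$

Since $|S|/r'<1$ and $r'\ge r$, the three conditions follow. Density and the bounds on number and time follow by induction on $j$. ∎

By density, every tuple of rules can be moved into a box without changing any sign.

**Corollary 5 (Square-root bound).** *For every fixed $K$, the ODT problem can be solved in time $O(N^{G(K+1)/2+1})$.*

*Proof.* Apply Lemma 4 with $k=K$, $F=\mathit{xs}$, $S=\emptyset$ and $r=2\sqrt N$. In each box the sets $V_i$ are disjoint, so the loss is a sum of functions of single rules. By Fact 2, each rule has $O(N^{G/2})$ sign patterns in its simplex. Evaluate each pattern in time $O(N)$, and minimize the functions separately. ∎

### 5.2 The loss of a small point set is a local tensor

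Write $K=t+k$ with $t=1600h$. Call the first $t$ nodes *inner* and the others *outer*. This division is unrelated to the shape of the tree. Let $b=N^\theta$ for a constant $0<\theta\le1/4$.

Suppose that $|F|\le t^2b^2$. Let $\Sigma$ be the set of sign patterns that a rule can have on $F$. By Fact 2 we can fix $m=\Theta(b^{2G})$ such that $|\Sigma|\le m$ for every such $F$. Once the patterns of the outer rules on $F$ are fixed, the loss on $F$ is a function $E_F(\sigma)$ of the inner patterns $\sigma\in\Sigma^t$.

**Lemma 6 (Locality of the loss).** *There is a local tensor over $\mathbb Q[z]$ of the form*

$$\Phi(\sigma)=\mu(\sigma)\,z^{E_F(\sigma)},$$

*where every $\mu(\sigma)$ is a positive integer. It can be constructed in time $O(N^2m^t)$.*

*Proof.* Put $\kappa=\lceil b\log b\rceil$. Consider the disagreement sets of pairs of patterns, and keep those with more than $\kappa$ points. There are at most $m^2$ of them. In any subfamily, some point of $F$ belongs to at least a $\kappa/|F|$ fraction of the sets. The greedy algorithm therefore finds a set $S\subseteq F$ meeting all of them, with

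$$|S|=O(1+|F|\log m/\kappa)=O(b).$$

Put two patterns in the same class if they agree on $S$. Patterns in one class differ in at most $\kappa$ points. By Fact 2, a class has size $O((b^3\log b)^{G/2})$. For large $N$ this is at most $m^{4/5}=\Theta(b^{1.6G})$.

Apply Lemma 4 to the $t$ inner nodes, with $F$, $S$ and $r=2tb$. There are $O(b^{Gt})=O(m^{t/2})$ boxes, and in each the sets $V_i\cap F$ are disjoint. For pattern tuples realized in a given box we therefore have

$$E_F(\sigma)=e_0+\sum_ie_i(\sigma_i).$$

Here $e_i$ is the loss on $V_i\cap F$, and $e_0$ is the loss on the rest of $F$.

Set $g_i(\sigma_i)=z^{e_i(\sigma_i)}$ if $\sigma_i$ is realized in $\Delta_i$, and $g_i(\sigma_i)=0$ otherwise. No point of $S$ is undecided, so $g_i$ is supported in one class. Let $\Phi$ be the sum of $z^{e_0}\prod_ig_i$ over all boxes. Then $\mu(\sigma)$ is the number of boxes realizing $\sigma$, which is positive by density. The time bound follows from Lemma 4 and Fact 2. ∎

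### 5.3 Complexity of size-constrained trees

**Theorem 7 (Optimal hypersurface decision trees).** *There are absolute constants $\delta>0$ and $K_0$ with the following property. For all fixed $D,M\ge1$ and $K\ge K_0$, and any fixed number of classes, a tree of minimum 0-1 loss with at most $K$ rules of degree at most $M$ can be computed deterministically in time*

$$O\big(N^{(1/2-\delta)GK}\big).$$

*Proof.* Put $h=\lceil K/1600.5\rceil$, $t=1600h$ and $k=K-t$. For all $K$ above an absolute threshold,

$$h/4\le k\le h/2.$$

We choose the absolute constant $\theta$ at the end.

*Inner boxes.* Apply Lemma 4 to the inner nodes, with all data points, $S=\emptyset$ and $r=\sqrt N/b$. This gives $O(N^{Gt/2}m^{-t/2})$ boxes. Fix one of them.

Let $V$ be the set of points undecided for some inner node. Let $F\subseteq V$ be the set of points undecided for at least two inner nodes. Then

$$|V|\le tb\sqrt N,\qquad|F|\le t^2b^2.$$

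*Outer boxes.* Apply Lemma 4 to the outer nodes, with all data points, $S=V$ and $r=b\sqrt N$. This gives $O(N^{Gk/2}m^{k/2})$ boxes. In each, no point of $V$ is undecided for an outer node. Since $N/r^2<1$, no point is undecided for two outer nodes.

On the product of the inner box and an outer box, every point outside $F$ is thus undecided for at most one node. Hence

$$E=E_0+\sum_{i=1}^KE_i(a_i)+E_F(\sigma_1,\dots,\sigma_t).\tag{1}$$

Here $E_i$ is the loss on $V_i\setminus F$, the constant $E_0$ is the loss on the points undecided for no node, and $\sigma_i$ is the pattern of $a_i$ on $F$.

The function $E_F$ depends on the outer box only through the $k$ outer patterns on $F$. So the outer boxes fall into at most $m^k$ batches, and each batch shares one tensor $\Phi$ from Lemma 6.

*Queries.* Fix an outer box. For an inner node $i$, let $w_i(\sigma_i)$ be the minimum of $E_i(a_i)$ over the rules $a_i\in\Delta_i$ with pattern $\sigma_i$. Put $U_i(\sigma_i)=z^{w_i(\sigma_i)}$, or zero if there is no such rule. By Fact 2, these vectors, the constant $E_0$ and the minima of the outer functions $E_i$ can be computed in time $O(N^{G+1})$.

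All summands of $\Phi[U]$ have nonnegative coefficients. Its lowest degree is therefore

$$\min_\sigma\Big(E_F(\sigma)+\sum_{i\le t}w_i(\sigma_i)\Big).$$

By (1), adding $E_0$ and the outer minima gives the exact optimum on the product of the two boxes. Evaluate each batch by Theorem 3, and select the best pair of boxes. By density, this pair contains a globally optimal tuple of rules. We recover one by trying all $m^t$ pattern tuples for that pair alone.

*Running time.* The algorithm of Theorem 3 has constantly many stages. Each stage either sums polynomially many products of constantly many factors, or runs a fixed bilinear recursion of depth $O(\log N)$. All polynomials therefore have degree $O(N)$ and coefficients of $O(\log N)$ bits. A ring operation costs $O(N^2)$.

Assume $c\ge1$. The total time is

$$O\Big(N^{G+2}\cdot N^{Gt/2}m^{-t/2}\cdot\big(m^{k+ct}+N^{Gk/2}m^{k/2}\,m^{(t-h)/2}\big)\Big).$$

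Using $h/4\le k\le h/2$, this is at most

$$O\Big(N^{GK/2+G+2}\big(N^{-Gh/8}m^{(c+1)t}+m^{-h/4}\big)\Big).$$

Recall that $m=\Theta(N^{2\theta G})$, and choose $\theta=1/(51200(c+1))$. The two terms in parentheses become $O(N^{-Gh/16})$ and $O(N^{-\theta Gh/2})$.

Put $\delta=\theta/6404$. Since $h\ge K/1601$, the exponent of $N$ is at most

$$GK/2-2\delta GK+G+2.$$

For $K\ge3/\delta$ this is at most $(1/2-\delta)GK$. ∎

Different inner boxes are processed independently, so the algorithm retains the parallel structure emphasized by He (2025a).

## 6 A sublinear exponent for lines in the plane

Let $D=2$ and $M=1$. Now $K$ and the number of classes are part of the input, and hidden constants are absolute. Every leaf must contain at least $N_{\min}\ge1$ points. Taking $N_{\min}=1$ gives the unconstrained problem, because a split with an empty side can be removed. We may assume $1\le K<N$.

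### 6.1 Recognizing a tree from its corners

Choose a triangle $\Omega$ containing the data in its interior. Choose $O(N^2)$ lines that avoid the data and realize every division by a line. Form an ordered list consisting of the three side lines of $\Omega$, followed by $K$ successive copies of this family.

Perturb the copies one line at a time, preserving their divisions, so that no two listed lines are parallel and no three are concurrent. This takes polynomial time.

Any feasible tree can use this list: its $j$-th node in preorder takes a line from the $j$-th copy. Each line then cuts the region of its node within $\Omega$, and comes later in the list than the lines of its ancestors. Call such a tree *ordered*.

**Definition (Cells and junctions).** A *cell* is a convex polygon in $\Omega$ whose edges lie on listed lines. Consider a corner at $p=\ell\cap\ell'$, where $\ell$ is the earlier line. Its *junction* is the pair consisting of $p$ and the side of $\ell$ containing the cell. Its *sign* is $+1$ if the counterclockwise boundary passes from $\ell$ to $\ell'$, and $-1$ otherwise. Let $\partial Q$ be the formal signed sum of the junctions of a cell $Q$.

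Each junction belongs to two quadrants at $p$. They have opposite signs and are adjacent across the later line.

**Lemma 8 (Corner equation).** *The leaf cells $Q_0,\dots,Q_k$ of an ordered tree satisfy*

$$\sum_j\partial Q_j=\partial\Omega.\tag{2}$$

*Conversely, any list of $k+1$ cells satisfying (2) is the list of leaf cells of a tree with $k$ branch nodes. This tree can be constructed in polynomial time.*

*Proof.* Cutting a cell by a line later than all its edges creates two corners at each end of the cut. They have the same junction and opposite signs. This proves the first claim.

Assume (2). We first show that the cells tile $\Omega$. Fix a listed line. Consider all counterclockwise edges on it, counting an edge of $\Omega$ with weight $-1$. At each crossing point, the weight of edges ending there minus the weight of edges starting there is zero by (2). The net directed weight along the line is therefore constant, and it is zero far away.

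It follows that $\sum_j\mathbf 1_{Q_j}-\mathbf 1_\Omega$ does not jump across any line. It vanishes far away, so it vanishes everywhere off the lines. Thus the cells tile $\Omega$.

Now use induction on $k$; the case $k=0$ is immediate. For $k\ge1$, let $\ell$ be the latest line carrying an edge. It is not a side of $\Omega$. Take a shortest edge $pq$ on $\ell$, belonging to a cell $Q$.

By (2), the corner of $Q$ at $p$ is cancelled by a corner of a cell $Q'$ in the adjacent quadrant across $\ell$. The edge of $Q'$ on $\ell$ runs from $p$ towards $q$, and it contains $pq$ by minimality. The same argument at $q$ gives a cell $Q''$. These two cells overlap, so $Q'=Q''$ and its edge is exactly $pq$.

The union $Q\cup Q'$ has straight angles at $p$ and $q$, and convex angles elsewhere. It is therefore a cell, and $\partial(Q\cup Q')=\partial Q+\partial Q'$. Replace the two cells by their union and apply induction. Then split the corresponding leaf by $\ell$. ∎

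### 6.2 Generating cells by small moves

A cell can have many corners, so we generate it one triangle at a time. Its corners $p_0,p_1,\dots$ are listed counterclockwise from the lexicographically least one.

A *state* $(y,p_0,p_1,p',p,n)$ records a label, the first two corners, the latest two corners, and a count $0\le n\le N$. All corners are crossing points in $\Omega$. There are three kinds of *move*.

- **Open** creates $(y,p_0,p_1,p_0,p_1,0)$. It requires that $p_1>p_0$ lexicographically and that $p_0p_1$ lies on a listed line. Its cost is zero.
- **Extend** replaces $(y,p_0,p_1,p',p,n)$ by $(y,p_0,p_1,p,q,n+n')$. It requires that $q>p_0$, that $pq$ lies on a listed line, and that both $(p_0,p,q)$ and $(p',p,q)$ are strict left turns. Here $n'$ counts the data in the closed triangle $p_0pq$ with the side $p_0p$ removed. The cost is the number of these points whose label is not $y$. The move emits the corner $p'pq$.
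- **Close** deletes $(y,p_0,p_1,p',p,n)$. It requires that $n\ge N_{\min}$, that $pp_0$ lies on a listed line, and that $(p',p,p_0)$ and $(p,p_0,p_1)$ are strict left turns. It emits these two corners, and its cost is zero.

An extension strictly increases the angle of $p-p_0$ within $(-\pi/2,\pi/2]$, so the graph of states is acyclic. A run from an opening to a closing traces a fan of triangles whose boundary turns left at every corner. Hence runs correspond exactly to labelled cells with at least $N_{\min}$ data points. The cost of a run is the loss of its cell.

The *vector* of a move is the formal sum

$$(\text{state created})-(\text{state deleted})+(\text{signed junctions emitted}).$$

There are $N^{O(1)}$ moves, states and junctions.

**Lemma 9 (Narrow ordering).** *The moves of a feasible ordered tree with at most $K$ branch nodes can be arranged so that every partial sum of their vectors has $\ell_1$-norm at most $W=47\sqrt{4K+3}+3$.*

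*Proof.* A cell uses as many moves as it has corners, and each cut adds four corners. So there are at most $4K+3$ moves.

Form a graph on the moves. Join consecutive moves of each run. For each end of each cut, also join the two moves emitting its corners. Every degree is at most three.

This graph is planar. To see this, draw a path just inside each cell, passing its corners in the order $p_1,p_2,\dots,p_0$. Join the two corners at each end of a cut by a short arc across the cut. Contract the last edge of each path to obtain the closing move, and attach a pendant vertex for the opening move.

Apply Fact 4, and list $S$ first, then $A$, then $B$, ordering $A$ and $B$ recursively. For $n$ vertices, let $w(n)$ bound the number of edges leaving any prefix. Then

$$w(n)\le6\sqrt{2n}+w(2n/3),$$

which gives $w(n)\le47\sqrt n$.

Each edge represents two terms that cancel. The only unpaired terms are the three corners of $\Omega$. The bound follows. ∎

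### 6.3 Dynamic programming algorithm

**Theorem 10 (Optimal trees in the plane).** *Given $N$ labelled points in $\mathbb R^2$ and integers $K,N_{\min}\ge1$, consider the trees with at most $K$ line splits and at least $N_{\min}$ points per leaf. If such a tree exists, one of minimum 0-1 loss can be computed deterministically in time $N^{O(\sqrt K)}$.*

*Proof.* Let $\mathit{best}(i,j,v)$ be the least cost of a sequence of $i$ moves that contains $j$ openings, has total vector $v$, and has all partial sums of norm at most $W$. Set $\mathit{best}(0,0,0)=0$. All other entries with $i=0$, and all entries with $j<0$ or $\|v\|_1>W$, are infinite. The remaining entries satisfy

$$\mathit{best}(i,j,v)=\min_\tau\Big(\mathit{cost}(\tau)+\mathit{best}\big(i-1,\ j-\mathbf 1[\tau\text{ opens}],\ v-\mathit{vector}(\tau)\big)\Big).$$

There are $N^{O(W)}$ vectors of norm at most $W$. The table for $i\le4K+3$ and $j\le K+1$ can therefore be filled in time $N^{O(\sqrt K)}$. Return its least entry with $v=\partial\Omega$.

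By Lemmas 8 and 9, this entry is at most the optimal loss.

Conversely, take any sequence counted by such an entry. Each state is created as often as it is deleted. Since the graph of states is acyclic, the multiset of moves decomposes into $j$ complete runs, whatever their order in the sequence. The cells of these runs satisfy (2). Lemma 8 turns them into a tree with $j-1\le K$ branch nodes. This tree meets the leaf-size constraint, and its loss is the cost of the sequence. ∎

Since $K<N$, the planar problem is solvable in time $2^{O(\sqrt N\log N)}$ for every tree size.

For a fixed number of classes, we may store the vector of class counts in place of $(y,n)$ and charge the cost at the closing move. The same proof then minimizes any sum of efficiently computable leaf costs that depend on class counts, such as weighted Gini impurity.

## 7 Conclusion

For $K\ge K_0$, the exponent of the size-constrained hypersurface ODT problem drops from $GK+1$ to $(1/2-\delta)GK$, in every dimension and for every degree. For lines in the plane it drops to $O(\sqrt K)$.

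These results are asymptotic. The value of $\delta$ obtained here is very small, and both $K_0$ and the constant in the planar exponent are large. For small $K$, Corollary 5 is the relevant bound. Theorem 7 does not include leaf-size constraints, and we have not improved the depth-constrained algorithm. The best constant multiplying $GK$ remains open.
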